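# The price of link delays in distributed equilibrium computation for unknown convex games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers convex games whose players can only evaluate their own costs and hear from one another over links with different delays. For every directed network, we determine within a factor of two the fastest dimension-independent convergence that a distributed protocol can guarantee. For monotone games, the optimal error at time $T$ lies asymptotically between $W/(2T)$ and $W/T$. Here $W$ is the value of a circulation problem in which couplings are capacities and delays are profits. For strongly monotone games, the optimal exponential rate lies between $r^*/2$ and $r^*$, where $r^*$ is given by an eigenvalue problem. One algorithm attains both upper bounds, and the lower bounds allow randomization and arbitrary messages. The algorithm also converges in pseudo-monotone games, which we show to be inherently slower.

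## 1. Introduction

In power grids and other large networks of self-interested agents, links differ both in speed and in importance. A nearby agent may strongly affect one's cost and report at once, while a remote agent barely affects it and reports late. An algorithm tuned to the largest delay ignores this difference.

Zhu and Frazzoli [1] studied equilibrium computation when the players observe only values of their functions and receive each other's states with link-dependent delays. They proposed a slow algorithm for pseudo-monotone games with unknown delays, and a faster one for strongly monotone games with a known and small maximum delay. Behind their comparison lies a basic question. On a given network, how fast can an equilibrium be computed at all?

*Literature review.* Classical delay-tolerant methods need a max-norm contraction or a potential function [2]. For monotone games, the analyses in [1, 3, 4] summarize the delays by a common bound or by statistics of a common distribution. Esposito et al. [5] treat delays that vary from round to round in two-player zero-sum games.

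Two recent papers are closest to ours. Censor and Shehu [6] prove that the optimal gap for a monotone variational inequality is $\Theta(\tau LD^2/T)$ when every evaluation of the operator has the same delay $\tau$. Luo, Rodomanov and Stich [7] count synchronous communication rounds and remove the dependence on the players' own curvature. Neither model distinguishes fast links from slow ones. To our knowledge, no matching bounds were known for games with link-dependent delays.

*Contributions.* Let $L_{ij}$ bound the effect of player $j$ on the gradient of player $i$, and let $\tau_{ij}$ be the delay from $j$ to $i$. We analyze one algorithm in three scenarios.

[Scenario One] The game is pseudo-monotone. The algorithm converges to an equilibrium with constant gains (Theorem 4.1). With a common delay $\tau$, every protocol needs time of order $\tau\varepsilon^{-2}/\ln^2(1/\varepsilon)$ to reach normalized residual $\varepsilon$. This holds already in dimension nearly $\varepsilon^{-2}$, even with polynomially many evaluations during each delay (Theorem 5.3).

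[Scenario Two] The game is monotone and the strategy sets have radii $D_i$. The optimal gap at time $T$ lies asymptotically between $W/(2T)$ and $W/T$ (Theorems 4.2 and 5.1), where
$$W=\max\Big\{\sum_{i,j}q_{ij}\tau_{ij}\;:\;0\le q_{ij}\le L_{ij}D_iD_j,\ \ \sum_jq_{ij}=\sum_jq_{ji}\ \text{ for all } i\Big\}.\tag{1}$$

[Scenario Three] The game is $\rho$-strongly monotone. The optimal exponential rate lies between $r^*(\rho)/2$ and $r^*(\rho)$, defined in (3) (Theorems 4.3 and 5.2). The rate can be approached without knowing the delays (Corollary 6.1).

Scenarios Two and Three are the main results. They hold for every directed network, with no symmetry, weak-coupling or small-delay condition.

Several ingredients are borrowed. Correcting a predicted gradient is the idea of optimistic methods [8, 9, 10], and its relation to delay appears in [11]. Shifting local clocks, and the duality of such shifts with circulations, is the retiming of Leiserson and Saxe [12]. Chains of hidden random directions are standard in lower bounds [6, 13, 14]. What is new is a correction and a damping term on the time scale of each link, together with hard games that match them on every network.

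## 2. Problem formulation

### 2.1 Convex game

Player $i\in V=\{1,\dots,N\}$ chooses $x_i$ in a compact convex set $X_i\subset\mathbb R^{n_i}$ and has cost $f_i:\mathbb R^n\to\mathbb R$, where $n=\sum_in_i$. Put $X=\prod_iX_i$ and $F_i=\nabla_{x_i}f_i$. We call $F=(F_i)_{i\in V}$ the game map.

**Assumption 2.1.** For all feasible $x_{-i}$, the function $f_i(\cdot,x_{-i})$ is convex and has an $H$-Lipschitz gradient on the unit neighborhood of $X_i$. Moreover,
$$\|F_i(x)-F_i(y)\|\le\sum_{j\ne i}L_{ij}\|x_j-y_j\|\qquad\text{for all }x,y\in X\text{ with }x_i=y_i.$$

Set $L_{ii}=0$ and $\mathcal E=\{(i,j):L_{ij}>0\}$. Terms indexed by pairs outside $\mathcal E$ are zero.

Nash equilibria exist. They are the points $x^*\in X$ with $\langle F(x^*),y-x^*\rangle\ge0$ for all $y\in X$ [15]. With $N_X$ denoting the normal cone, we measure accuracy by
$$\operatorname{gap}(x)=\max_{y\in X}\langle F(y),x-y\rangle,\qquad\operatorname{res}(x)=\operatorname{dist}(-F(x),N_X(x)).$$

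Generalized games enter as in [1, Section 3]. Each constraint is given to a dual player whose multiplier has bounded norm, and our assumptions are imposed on the enlarged game. An equilibrium at which the norm bounds are inactive satisfies feasibility and complementarity. It is then a generalized Nash equilibrium [1, Proposition 3.1 (P1)].

### 2.2 Network and protocols

**Assumption 2.2.** Anything sent by $j$ reaches $i\neq j$ within time $\tau_{ij}\in\{1,2,\dots,\infty\}$. These bounds are finite on $\mathcal E$. With $\tau_{ii}=0$, they satisfy $\tau_{il}\le\tau_{ij}+\tau_{jl}$.

The triangle inequality is no restriction, because messages can be relayed. Actual delays may vary in time. Bounded runs of packet losses are covered if each packet repeats the recent states. Let $\tau_{\max}=\max_{\mathcal E}\tau_{ij}$.

In a *protocol*, the players share a clock and a random seed, and they know $X$, $L$, $\tau$, $H$ and the class of the game. Player $i$ may evaluate $f_i$ at adaptively chosen points of $\mathbb R^n$ and may send arbitrary messages. Local work takes no time, but each player acts finitely often in bounded time. At time $T$, player $i$ outputs $\hat x_i\in X_i$.

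A protocol is *admissible* if each player makes $e^{o(n)}$ evaluations by time $T$, when $T$, $H$, the network and the diameters are fixed. This only excludes tabulating a cost function and sending the table. Define
$$\operatorname{Err}_0(T)=\inf\,\sup\ \mathbb E\operatorname{gap}(\hat x),\qquad \operatorname{Err}_\rho(T)=\inf\,\sup\ \frac{\mathbb E\|\hat x-x^*\|}{\operatorname{diam}X}.$$
The infima run over admissible protocols. The suprema run over all dimensions, games and delays that satisfy Assumptions 2.1 and 2.2 with the given $L$ and $\tau$. For $\operatorname{Err}_0$, the game is monotone and $X_i$ lies within distance $D_i>0$ of a known point $x_i(0)\in X_i$. For $\operatorname{Err}_\rho$, the game is $\rho$-strongly monotone with $\rho>0$.

## 3. Preliminaries

Suppose that player $i$ performs its $k$-th update at time $k+\pi_i$. The offsets $\pi\in\mathbb R^N$ turn the delays into the *lags*
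$$\sigma_{ij}=(\tau_{ij}+\pi_j-\pi_i)_+.\tag{2}$$
At its $k$-th update, player $i$ has the states of player $j$ up to index $k-\sigma_{ij}$.

Let $A(r,\pi)$ be the symmetric part of the matrix with entries $L_{ij}(e^{r\sigma_{ij}}-1)$. Define
$$\Phi(r)=\inf_\pi\lambda_{\max}(A(r,\pi)),\qquad r^*(\rho)=\sup\{r\ge0:\Phi(r)<\rho\}.\tag{3}$$
The function $\Phi$ is nondecreasing, and $r^*(\rho)>0$. Since $A(r/2,\pi)\le A(r,\pi)/2$ entrywise,
$$r^*(\rho/2)\ge r^*(\rho)/2.\tag{4}$$

The algorithm will use good offsets. The next proposition produces, by duality, the data of the hard games.

**Proposition 3.1.** The following properties hold.

(P1) $W=\min_\pi\sum_{i,j}L_{ij}D_iD_j\sigma_{ij}$, and the minimum is attained at an integer vector.

(P2) Let $r>r^*(\rho)$. There are numbers $0\le\ell_{ij}\le L_{ij}$ and $d_i>0$, and a nonzero vector $\zeta\ge0$, such that
$$\sum_id_ia_i^2-\sum_{i,j}\ell_{ij}a_ia_j\ge\rho\|a\|^2\quad\text{for all }a\in\mathbb R^N_{\ge0},\tag{5}$$
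$$\sum_j\ell_{ij}e^{r\tau_{ij}}\zeta_j=d_i\zeta_i\quad\text{for all }i.\tag{6}$$

**Proof:** The sum in (P1) is the maximum of $\sum q_{ij}(\tau_{ij}+\pi_j-\pi_i)$ over $0\le q_{ij}\le L_{ij}D_iD_j$. Its infimum over $\pi$, for fixed $q$, is finite exactly when $q$ is a circulation. Linear programming duality gives (1). A circulation problem with integer costs has integer optimal node potentials [16].

For (P2), consider the compact convex set of pairs $(p,q)$ with $p$ in the probability simplex and $0\le q_{ij}\le L_{ij}\sqrt{p_ip_j}$. Since $A(r,\pi)$ has nonnegative entries, its largest eigenvalue is the maximum over this set of
$$\sum_{i,j}q_{ij}\big(e^{r(\tau_{ij}+\pi_j-\pi_i)}-1\big).\tag{7}$$
This expression is continuous, linear in $(p,q)$ and convex in $\pi$. By Sion's theorem [17], the infimum over $\pi$ and the maximum commute. As $\Phi(r)\ge\rho$, some pair $(p,q)$ makes (7) at least $\rho$ for every $\pi$.

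On the support of $p$, put
$$\ell_{ij}=\frac{q_{ij}}{\sqrt{p_ip_j}},\qquad d_i=\rho+\frac1{2p_i}\sum_j(q_{ij}+q_{ji}).$$
Elsewhere put $\ell_{ij}=0$ and $d_i=\rho$. Then (5) follows from $2a_ia_j/\sqrt{p_ip_j}\le a_i^2/p_i+a_j^2/p_j$.

Let $B_{ij}=\ell_{ij}e^{r\tau_{ij}}/d_i$. We claim that $B$ has spectral radius at least one; the argument is that of the Donsker–Varadhan formula [18]. Otherwise $z=(I-B)^{-1}\mathbf 1$ is positive and $Bz<z$. On the support of $p$, write $z_i=\sqrt{p_i}\,e^{r\pi_i}$. Multiply row $i$ by $d_ip_i/z_i$ and sum. This gives
$$\sum_{i,j}q_{ij}e^{r(\tau_{ij}+\pi_j-\pi_i)}<\sum_id_ip_i=\rho+\sum_{i,j}q_{ij},$$
contrary to the choice of $(p,q)$.

Now divide $\ell$ by the spectral radius of $B$. This preserves (5), and a nonnegative Perron vector $\zeta$ of $B$ satisfies (6). ∎

### 3.1 Notations and notions

Norms are Euclidean, and $\Delta=\sum_i\operatorname{diam}X_i$. The game is *$\rho$-strongly monotone* if $\langle F(x)-F(y),x-y\rangle\ge\rho\|x-y\|^2$ on $X$, and *monotone* if this holds with $\rho=0$. It is *pseudo-monotone* if $\langle F(y),x-y\rangle\ge0$ implies $\langle F(x),x-y\rangle\ge0$.

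## 4. Distributed computation algorithm

A player never waits. It acts on outdated states, and when a missing state arrives it computes the error that it made and adds this to its current gradient. For each link, both endpoints also pull their states toward their own states one lag earlier.

Fix integer offsets $\pi\ge0$, weights $w_i>0$, a discount $r\ge0$ and a gain $\gamma\ge0$. For integers $a\ge1$, let
$$c_i(a)=e^{-ra}\Big(\sum_{j:\,\sigma_{ij}=a}L_{ij}\frac{w_j}{w_i}+\sum_{j:\,\sigma_{ji}=a}L_{ji}\frac{w_j}{w_i}\Big)+\gamma\,\mathbf 1_{\{a=1\}}.\tag{8}$$

Let $z^i(k|a)$ be player $i$'s view of $x(k)$ after $a\ge0$ further updates. Its own component is $x_i(k)$. For $(i,j)\in\mathcal E$, its $j$-th component is $x_j(k)$ if $\sigma_{ij}\le a$, and $x_j(k-\sigma_{ij})$ otherwise. The other components do not affect $F_i$ and stay at their initial values. Define the *revisions*
$$R_i(k|a)=F_i(z^i(k|a))-F_i(z^i(k|a-1)),\qquad a\ge1.$$
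They satisfy
$$F_i(z^i(k|0))+\sum_aR_i(k|a)=F_i(x(k)),\qquad \|R_i(k|a)\|\le\sum_{j:\,\sigma_{ij}=a}L_{ij}\|x_j(k)-x_j(k-a)\|.\tag{9}$$

> **Algorithm 1.** Link-wise revision and damping
>
> **Require:** A public initial state $x(0)\in X$, with $x(k)=x(0)$ for $k<0$, and tolerances $\varepsilon_k>0$.
>
> **Ensure:** For $k\ge1$, at time $k+\pi_i$, player $i$ executes the following steps.
>
> 1. Form the function
> $$\varphi(\xi)=f_i\big(\xi,z^i_{-i}(k|0)\big)+\sum_ae^{-2ra}\langle R_i(k-a|a),\xi\rangle+\sum_a\frac{c_i(a)}2\|\xi-x_i(k-a)\|^2.$$
> 2. Find $x_i(k)\in X_i$ with $\operatorname{dist}\big(-\nabla\varphi(x_i(k)),N_{X_i}(x_i(k))\big)\le\varepsilon_k$.
> 3. Send $x_i(k)$ to every $j$ with $(j,i)\in\mathcal E$.

Step 1 uses states of $j$ with index at most $k-\sigma_{ij}$. These have arrived by (2).

Step 2 needs only function values. Let $H'=H+\sum_ac_i(a)$. A projected gradient step from $\xi$ to $\xi^+$, with step-size $1/H'$ and gradient error $e$, leaves a residual of at most $2H'\|\xi^+-\xi\|+e$. Central differences make $e$ arbitrarily small with $2n_i$ evaluations per gradient. The number of steps needed depends only on $H'$, $\operatorname{diam}X_i$ and $\varepsilon_k$. Hence Algorithm 1 is admissible.

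All three scenarios rest on one inequality. Put $\theta=e^{2r}$ and
$$\nu_i=\frac12\sum_ac_i(a)(\theta^a-1),\qquad b_i=\frac12\sum_ac_i(a)(\theta+\dots+\theta^a).$$

**Lemma 4.1.** For every $K\ge1$ and $y\in X$,
$$\sum_{k=1}^K\theta^k\Big[\langle F(x(k)),x(k)-y\rangle-\sum_i\nu_i\|x_i(k)-y_i\|^2+\frac\gamma2\|x(k)-x(k-1)\|^2\Big]\le\sum_ib_i\|x_i(0)-y_i\|^2+\Delta\sum_{k=1}^K\theta^k\varepsilon_k.$$

**Proof:** Put $u(k)=x(k)-y$ for $k\le K$, and $u(k)=0$ for $k>K$. Let
$$\Omega_i(a)=\sum_{k\ge1}\theta^k\|u_i(k)-u_i(k-a)\|^2.$$
For $1\le k\le K$, Step 2 and (9) give
$$\sum_i\Big\langle F_i(x(k))+\sum_a\big[\theta^{-a}R_i(k-a|a)-R_i(k|a)+c_i(a)(u_i(k)-u_i(k-a))\big],\,u_i(k)\Big\rangle\le\Delta\varepsilon_k.\tag{10}$$
Multiply by $\theta^k$ and sum over $k$.

The revisions $R_i(k|a)$ vanish for $k\le0$, and $u(k)$ vanishes for $k>K$. After a shift of index, the revision terms therefore add up to
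$$\sum_{i,a}\sum_{k=1}^K\theta^k\langle R_i(k|a),u_i(k+a)-u_i(k)\rangle.\tag{11}$$
Apply (9) and the Cauchy–Schwarz inequality. A link $(i,j)$ with lag $a\geq1$ contributes in absolute value at most
$$L_{ij}e^{-ra}\sqrt{\Omega_i(a)\Omega_j(a)}\le\frac{L_{ij}e^{-ra}}2\Big(\frac{w_j}{w_i}\Omega_i(a)+\frac{w_i}{w_j}\Omega_j(a)\Big).$$
By (8), the sum (11) is at least
$$-\frac12\sum_{i,a}c_i(a)\Omega_i(a)+\frac\gamma2\sum_i\Omega_i(1).$$

The damping terms may be summed over all $k\ge1$, since they vanish for $k>K$. The identity $2\langle u-u',u\rangle=\|u-u'\|^2+\|u\|^2-\|u'\|^2$ shows that their sum is
$$\frac12\sum_{i,a}c_i(a)\Omega_i(a)-\sum_i\nu_i\sum_{k=1}^K\theta^k\|u_i(k)\|^2-\sum_ib_i\|u_i(0)\|^2.$$
The terms $c_i(a)\Omega_i(a)$ cancel. Finally, $\sum_i\Omega_i(1)\ge\sum_{k=1}^K\theta^k\|x(k)-x(k-1)\|^2$. ∎

### 4.1 Scenario one: pseudo-monotone game map

**Theorem 4.1.** Suppose the following hold:

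(A1) Assumptions 2.1 and 2.2 hold and the game is pseudo-monotone;

(A2) $r=0$, $\gamma>0$, and $\{\varepsilon_k\}$ is summable.

Then $x(k)$ converges to a Nash equilibrium, and $\sum_k\operatorname{res}(x(k))^2<\infty$.

**Proof:** Let $x^*$ be any equilibrium and put $u(k)=x(k)-x^*$. Pseudo-monotonicity gives $\langle F(x(k)),u(k)\rangle\ge0$. As $\nu_i=0$, Lemma 4.1 shows that the increments $x(k)-x(k-1)$ are square summable. By (9), so are the revisions. By Step 2, so are the residuals. The normal cone has a closed graph, so every limit point is an equilibrium.

Define the bounded sequence
$$U_k=\sum_{i,a}\ \sum_{l=k-a+1}^k\Big[\frac{c_i(a)}2\|u_i(l)\|^2-\langle R_i(l|a),u_i(l)\rangle\Big].$$
Relation (10) yields
$$U_k-U_{k-1}\le\Delta\varepsilon_k+\sum_{i,a}\|R_i(k-a|a)\|\,\|x_i(k)-x_i(k-a)\|.$$
The right-hand side is summable, so $U_k$ converges. The increments and revisions tend to zero, so $U_k-\sum_ib_i\|u_i(k)\|^2\to0$. Thus $\sum_ib_i\|x_i(k)-x_i^*\|^2$ converges, with $b_i\ge\gamma/2$. Choose $x^*$ to be a limit point. The limit is then zero. ∎

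### 4.2 Scenario two: monotone game map

**Theorem 4.2.** Suppose the following hold:

(B1) Assumptions 2.1 and 2.2 hold, the game is monotone, and $X_i$ lies within distance $D_i$ of $x_i(0)$;

(B2) $r=\gamma=0$, $w_i=D_i$, and $\pi\ge0$ is an integer minimizer in (P1).

Then
$$\operatorname{gap}\Big(\frac1K\sum_{k=1}^Kx(k)\Big)\le\frac{W+\Delta\sum_{k=1}^K\varepsilon_k}K.$$
Consequently $\limsup_{T\to\infty}T\operatorname{Err}_0(T)\le W$.

**Proof:** Here $\nu_i=0$ and $\sum_ib_iD_i^2=\sum_{i,j}L_{ij}D_iD_j\sigma_{ij}=W$. Insert $\langle F(y),x(k)-y\rangle\le\langle F(x(k)),x(k)-y\rangle$ into Lemma 4.1 and maximize over $y$. By time $T$, all players have made $K=\lfloor T-\max_i\pi_i\rfloor$ updates. The tolerances may be arbitrarily small. ∎

### 4.3 Scenario three: strongly monotone game map

**Theorem 4.3.** Suppose the following hold:

(C1) Assumptions 2.1 and 2.2 hold and the game is $\rho$-strongly monotone;

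(C2) $0<r<r^*(\rho/2)$, which by (4) includes every positive $r<r^*(\rho)/2$.

Then Algorithm 1, with suitable parameters and update frequency, gives at time $T$ an output with
$$\|\hat x-x^*\|\le Ce^{-rT}\operatorname{diam}X,$$
where $C$ depends only on $L,\tau,\rho,r$. Consequently $\operatorname{Err}_\rho(T)\le Ce^{-rT}$.

**Proof:** By (3) and continuity, there are a rational $\pi\ge0$ and a number $\lambda$ with $\lambda_{\max}(A)<\lambda<\rho/2$, where $A=A(r,\pi)$. Refine the unit of time so that $\pi$ is an integer vector. This leaves the products $r\sigma_{ij}$ and $rT$ unchanged.

Take $\gamma=0$ and $w=(\lambda I-A)^{-1}\mathbf 1$. Then $w>0$ and $Aw\le\lambda w$. Since $\sinh s\le e^s-1$,
$$\nu_i=\sum_j\big(L_{ij}\sinh(r\sigma_{ij})+L_{ji}\sinh(r\sigma_{ji})\big)\frac{w_j}{w_i}\le\frac{2(Aw)_i}{w_i}\le2\lambda.$$
Strong monotonicity gives $\langle F(x),x-x^*\rangle\ge\rho\|x-x^*\|^2$. With $\varepsilon_k=k^{-2}\theta^{-k}\operatorname{diam}X$, Lemma 4.1 implies
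$$(\rho-2\lambda)\,e^{2rK}\|x(K)-x^*\|^2\le\big(\max_ib_i+2N\big)(\operatorname{diam}X)^2.$$
Output $x(K)$ with $K=\lfloor T-\max_i\pi_i\rfloor$. ∎

## 5. Lower bounds

In this section every message from $j$ to $i$ takes exactly $\tau_{ij}$.

The hard games have the following form. The joint state consists of $M$ blocks $z_\alpha\in\mathbb R^m$, and block $\alpha$ belongs to player $o(\alpha)$. The costs depend on independent hidden vectors $v_\alpha$, each uniform on $\{\pm m^{-1/2}\}^m$. The public data do not depend on them.

Each block has a release time $t_\alpha$. It is *visible* to player $i$ at time $t$ if $t_\alpha+\tau_{i,o(\alpha)}\le t$. Given $\delta\in(0,1)$, a point $z$ is *blind* for $(i,t)$ if $\langle v_\alpha,z_\alpha\rangle\le\delta\|z_\alpha\|$ for every block that is not visible.

**Lemma 5.1.** Suppose that for all $i$ and $t\ge0$ there is a function $f_i^t$ that is determined by the visible vectors and equals $f_i$ at all blind points. Let each player make at most $Q$ evaluations by time $T$. Then, with probability at least $1-N(Q+1)Me^{-m\delta^2/2}$,
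$$\langle v_\alpha,\hat x_\alpha\rangle\le\delta\|\hat x_\alpha\|\quad\text{for all }\alpha\text{ with }t_\alpha>T.\tag{12}$$

**Proof:** Fix the random seed. Run the protocol with $f_i^t$ in place of $f_i$, allowing $Q$ evaluations per player. By the triangle inequality, a block visible to the sender of a message is visible to its receiver on arrival. By induction on the events of this run, the actions of player $i$ at time $t$ depend only on the vectors visible to it.

Each query or output $z$ is thus independent of every invisible $v_\alpha$. Hoeffding's inequality bounds the probability of $\langle v_\alpha,z_\alpha\rangle>\delta\|z_\alpha\|$ by $e^{-m\delta^2/2}$. Take a union bound over players, points and blocks. Outside the exceptional event all queries are blind, so this run coincides with the true run, and (12) holds. ∎

### 5.1 Monotone and strongly monotone game maps

Choose a smooth function $\chi$ with $0\le\chi'\le1$ and $(s-\delta)_+\le\chi(s)\le s_+$. Player $i$ owns blocks $x_{i,s}$, $0\le s<S$, and $X_i$ is a ball centered at the origin. Define the gates
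$$h_{j,s}(x)=\frac1{1+\delta}\,\chi\Big(\langle v_{j,s},x_{j,s}\rangle-\delta\sqrt{1+\|x_{j,s}\|^2}\Big),\qquad 0\le s<S.$$
For $s<0$, the $h_{j,s}$ are constants to be chosen. Given $0\le\ell_{ij}\le L_{ij}$ and $d_i\ge0$, let
$$f_i(x)=\frac{d_i}2\|x_i\|^2-\sum_{s=0}^{S-1}\langle v_{i,s},x_{i,s}\rangle\sum_j\ell_{ij}h_{j,s-\tau_{ij}}(x).\tag{13}$$
The costs are smooth, and the game map has blocks
$$F_{i,s}(x)=d_ix_{i,s}-v_{i,s}\sum_j\ell_{ij}h_{j,s-\tau_{ij}}(x).$$
We use three properties of this family.

*(i) Membership in the class.* Each gate is 1-Lipschitz in its own block, so Assumption 2.1 holds. With $a_i=\|x_i-y_i\|$, the product $\langle F(x)-F(y),x-y\rangle$ is at least the left-hand side of (5).

*(ii) The limit of the gates.* If $x_{j,s}=\xi v_{j,s}$ with $\xi\ge0$, then $h_{j,s}(x)$ depends only on $\xi$ and $\delta$. It tends to $\xi$ as $\delta\to0$, uniformly for bounded $\xi$.

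*(iii) Hiding.* Let block $(i,s)$ have release time $s-\tau_{\max}$. Obtain $f_i^t$ from (13) by keeping only the terms with $s\le t+\tau_{\max}$. Every kept term involves only visible vectors. In every omitted term, the gates belong to invisible blocks with nonnegative index, so they vanish at blind points. Hence Lemma 5.1 applies. For an admissible protocol and fixed $T,S,\delta$, with probability tending to one as $m\to\infty$,
$$\langle v_{i,s},\hat x_{i,s}\rangle\le\delta\|\hat x_{i,s}\|\quad\text{for all }i\text{ and all }s>s_0:=\lceil T\rceil+\tau_{\max}.\tag{14}$$

**Theorem 5.1.** On every network, $\liminf_{T\to\infty}T\operatorname{Err}_0(T)\ge W/2$.

**Proof:** Let $q$ be an optimal circulation in (1). Put
$$\ell_{ij}=\frac{q_{ij}}{D_iD_j},\qquad d_i=\frac1{D_i^2}\sum_jq_{ij}.$$
Flow conservation and the arithmetic–geometric mean inequality give (5) with $\rho=0$. So the game is monotone.

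Let $X_i$ have radius $D_i$. Put $J=\lceil\sqrt T\rceil+\tau_{\max}$ and $S=s_0+J+1$, and let $h_{j,s}=D_j/\sqrt S$ for $s<0$. Define $g(s)=1-(s-s_0)_+/J$ for $s<S$. Consider the test point $y\in X$ with blocks
$$y_{i,s}=\frac{D_i\,g(s)}{\sqrt S}\,v_{i,s}.$$
By (ii), as $\delta\to0$ and uniformly in $m$,
$$F_{i,s}(y)=-\frac{v_{i,s}}{D_i\sqrt S}\sum_jq_{ij}\big(g(s-\tau_{ij})-g(s)\big)+o(1).$$
The sum is nonnegative, and it is zero for $s\le s_0$. On the event (14), therefore,
$$\operatorname{gap}(\hat x)\ge\langle F(y),\hat x-y\rangle\ge\frac1S\sum_{i,j}q_{ij}\sum_{s_0<s<S}g(s)\big(g(s-\tau_{ij})-g(s)\big)-o(1).$$

For $s_0+\tau_{\max}\le s<S$ we have $g(s-\tau_{ij})-g(s)=\tau_{ij}/J$. The values $g(s)$ in this range add up to at least $(J-\tau_{\max})^2/(2J)$. The gap is always nonnegative, and the worst game is at least as hard as the average one. Let $m\to\infty$ and then $\delta\to0$. We obtain
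$$\operatorname{Err}_0(T)\ge\frac W{2S}\Big(1-\frac{\tau_{\max}}J\Big)^2.$$
Since $S/T\to1$ and $J\to\infty$, the claim follows. ∎

**Theorem 5.2.** On every network and for every $r>r^*(\rho)$, there is $c>0$ such that $\operatorname{Err}_\rho(T)\ge ce^{-rT}$ for all $T\ge0$.

**Proof:** Take $\ell,d,\zeta$ from (P2). By (i), the game is $\rho$-strongly monotone. Put $S=s_0+2$ and $h_{j,s}=\zeta_je^{-rs}$ for $s<0$. Let each $X_i$ have radius $2\|\zeta\|(1-e^{-2r})^{-1/2}$, which does not depend on $T$.

Since $\tau_{ij}\ge1$ on $\mathcal E$, the equation $F(x^*)=0$ can be solved recursively in $s$. The solution has the form $x^*_{i,s}=\xi_{i,s}v_{i,s}$, with $\xi_{i,s}\ge0$ independent of $m$ and of the hidden vectors. By (ii), (6) and induction on $s$, we have $\xi_{i,s}\to\zeta_ie^{-rs}$ as $\delta\to0$. For small $\delta$, the point $x^*$ lies in $X$ and is the equilibrium.

Choose $i$ with $\zeta_i>0$ and let $s=s_0+1$. On the event (14),
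$$\|\hat x_{i,s}-x^*_{i,s}\|^2\ge\|\hat x_{i,s}\|^2-2\delta\xi_{i,s}\|\hat x_{i,s}\|+\xi_{i,s}^2\ge(1-\delta^2)\xi_{i,s}^2.$$
Take $\delta$ small and then $m$ large. The expected error is at least $\frac12\zeta_ie^{-r(T+\tau_{\max}+2)}$. ∎

### 5.2 Pseudo-monotone game map

**Theorem 5.3.** Let $N\ge2$ and $\tau_{ij}=\tau$ for all $i\ne j$. Let each $X_i$ be the unit ball in dimension $m=\lceil32\ln(4N^2(Q+1))\rceil$. Consider any time $T<(N-1)\tau$ and any protocol with at most $Q$ evaluations per player. There is a pseudo-monotone convex game, with a $6\ln(2N)$-Lipschitz game map, on which $\operatorname{res}(\hat x)\ge3/4$ with probability at least $3/4$.

**Proof:** For $\xi\in\mathbb R^N$, put $\phi_j=e^{-\xi_j}$ and
$$p_j=\min\Big\{\phi_j,\Big(1-\sum_{l<j}\phi_l\Big)_+\Big\},\qquad G(\xi)=-\frac p{\|p\|}.$$
Thus $p$ is the first unit of mass of $\phi$, and $p_1>0$.

*Regularity.* Where the cut falls at index $l$, we have $dp_j=-p_j\,d\xi_j$ for $j<l$, $dp_l=\sum_{j<l}p_j\,d\xi_j$, and $dp_j=0$ for $j>l$. Where there is no cut, the first formula holds for all $j$. Hence $\|dp\|\le\sqrt2\|p\|\|d\xi\|$ almost everywhere, and $G$ is $\sqrt2$-Lipschitz. Increasing $\xi_j$ does not increase $p_j$ and does not decrease any other $p_l$. So $G_j$ is nondecreasing in $\xi_j$.

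*Pseudo-monotonicity.* Write $p_j=\omega_j\phi_j$. The vector $\omega$ has the form $(1,\dots,1,s,0,\dots,0)$ with $s\in[0,1]$. Also $\langle\omega,\phi\rangle\le1$, with equality unless $\omega=\mathbf 1$.

Suppose that $\langle G(\xi),\xi'-\xi\rangle\ge0$ but $\langle G(\xi'),\xi'-\xi\rangle<0$, and use primes for quantities at $\xi'$. Convexity of the exponential gives
$$\langle\omega,\phi'\rangle\ge\langle\omega,\phi\rangle,\qquad\langle\omega',\phi\rangle>\langle\omega',\phi'\rangle.$$
These inequalities exclude $\omega=\omega'$. The two vectors are comparable entrywise, which leaves two cases.

- If $\omega\le\omega'$, then $1\ge\langle\omega',\phi'\rangle>\langle\omega,\phi'\rangle\ge\langle\omega,\phi\rangle=1$.
- If $\omega'\le\omega$, then $1\ge\langle\omega,\phi\rangle\ge\langle\omega',\phi\rangle>\langle\omega',\phi'\rangle=1$.

Both are impossible, so $G$ is pseudo-monotone.

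*The game.* Let $\beta=\ln(2N)$ and $\xi_j=\beta(4\langle v_j,Px_j\rangle-1)$, where $P$ is the projection onto the unit ball. Define
$$f_i(x)=\int_0^{\langle v_i,x_i\rangle}G_i\big(\beta(4s-1),\xi_{-i}\big)\,ds,$$
where the first argument of $G_i$ stands in position $i$. This cost is convex in $x_i$, and $F_i(x)=G_i(\xi)v_i$ on $X$. So $F$ is pseudo-monotone and $6\beta$-Lipschitz on $X$.

*Hiding.* Take $\delta=1/4$ and release times $t_j=(j-1)\tau$. Obtain $f_i^t$ by replacing $\phi_j$ with $1$ for every invisible $j\ne i$. At a blind point these $\phi_j$ are at least one, so $p$ is unchanged. If block $i$ is itself invisible to player $i$, then so is block $i-1$, and $f_i^t=0$. Lemma 5.1 therefore applies. With probability at least $3/4$, we have $\phi_N\ge1$ at $\hat x$.

*The residual.* In that event $\sum_jp_j=1$, so $\|p\|^2\ge1/N$. An index with $\langle v_j,\hat x_j\rangle>1/2$ has $p_j\le1/(2N)$. Such indices account for at most a quarter of $\|p\|^2$. For every other index, $v_j$ is at distance at least $\sqrt3/2$ from $N_{X_j}(\hat x_j)$. Hence $\operatorname{res}(\hat x)\ge3/4$. Averaging over the hidden vectors gives a fixed game with the stated property. ∎

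## 6. Discussions

### 6.1 Comparison of the scenarios

Let $\kappa$ be the Lipschitz constant of $F$, times the radius of $X$, divided by the target residual. Theorem 5.3 has $\kappa=8\sqrt N\ln(2N)$. It forces time $\Omega(\tau\kappa^2/\ln^2\kappa)$, and also time $\Omega(\tau n/\ln(NQ))$. The extragradient method, with a wait before each step, needs time $O(\tau\kappa^2)$ [19]. So in the worst pseudo-monotone games, exploring the costs while waiting gains at most logarithmic factors. This slowness is present even when the delays are known.

Our upper bounds do not follow from [1]. Condition (B1) of Theorem 4.2 in [1] requires $\tau_{\max}<\rho/(4NL_{\Theta^r})$, where $L_{\Theta^r}\ge\rho$ is the Lipschitz constant. This leaves only zero delay.

Theorem 4.1 of [1] needs a further hypothesis. Take $f_1=x_1x_2=-f_2$ on $[-1,1]^2$, with constant inactive constraints and no delay. The game map is monotone and central differences are exact. From a sufficiently small nonzero start, the projection never acts, because the step-sizes $\alpha(k)$ are square summable. Each step then multiplies $\|x\|^2$ by $1+\alpha(k)^2$, so the iterates never approach the unique equilibrium $0$. Our Theorem 4.1 supplies the convergence sought there.

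### 6.2 Discussion on Assumption 2.2

The parameters of Algorithm 1 use the delay bounds. These can be learned during the run.

**Corollary 6.1.** Suppose that all $\tau_{ij}$ are finite but unknown. In Scenario One, the players can still converge to an equilibrium. In Scenario Three, if $r^*(\rho)<\infty$, they can attain error $O(e^{-(1-\eta)r^*(\rho)T/2})$ for any prescribed $\eta\in(0,1)$. The implied constant depends on the run.

**Proof:** States carry time stamps. For each link, the receiver records the largest delay observed so far, rounded up to a positive integer, and sends this record to all players. Each player computes the parameters from its current table by a common rule. In Scenario Three, the rule uses $(1-\eta)/2$ times the value of $r^*(\rho)$ for that table. Missing states are replaced by arbitrary feasible ones.

The records are nondecreasing integers bounded by $\tau_{ij}$. So after a finite time all players hold the same final table $\hat\tau\le\tau$, and all later states arrive within these bounds. From some index on, the run follows Algorithm 1 with fixed parameters and an arbitrary history in $X$.

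Such a history changes only finitely many bounded terms in the proof of Lemma 4.1. The proofs of Theorems 4.1 and 4.3 then apply, since they do not use the triangle inequality. Finally, lowering the delays does not lower $r^*(\rho)$. ∎

### 6.3 Future directions

The factor of two remains open, as does a formula for Scenario One on every network. Theorems 5.1 and 5.2 use dimensions that grow with $T$, so faster rates in a fixed dimension are not excluded. Our model does not charge for local work, and Algorithm 1 evaluates costs at combinations of past states. It would be useful to know what is possible when only current payoffs can be observed.

## 7. Examples

*One-way influence.* If $\mathcal E$ has no directed cycle, then $W=0$ and $r^*=\infty$. The offsets remove every lag. On a directed ring every circulation is constant, so
$$W=\Big(\min_{\mathcal E}L_{ij}D_iD_j\Big)\sum_{\mathcal E}\tau_{ij}.$$
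The optimal offsets move the entire delay of the ring onto its weakest link.

*Users behind an operator.* As in the demand response model of [1], let the users communicate through an operator. If user $i$ has access delay $a_i$, then $\tau_{ij}=a_i+a_j$. Take $L_{ij}=1/N$ and $D_i=1$. For symmetric data, both network objectives are convex and even in $\pi$, so $\pi=0$ is optimal.

Let $\bar a$ and $a_{\rm rms}$ be the mean and the root mean square of the access delays. Then $W=2(N-1)\bar a$. As $\rho\to0$, we have $r^*(\rho)\sim\rho/\Lambda$, where
$$\Lambda=\lambda_{\max}\big((L_{ij}\tau_{ij})_{i,j}\big)=\bar a+\big(1-O(N^{-1/2})\big)a_{\rm rms}.$$

The monotone case is thus governed by the mean delay, and the weakly regularized case by the root mean square delay. One user may be $N$ times slower than the rest in the first case, or $\sqrt N$ times slower in the second, at only a constant-factor cost. A method that waits for this user pays the full factor.

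## 8. Conclusions

We have determined the price of link delays in unknown monotone and strongly monotone games, within a factor of two and on every directed network. It is set by the coupling-weighted delay that remains after the best shift of the players' clocks. Link-wise revision and damping attain it using only function values and exchanged states.

## References

[1] M. Zhu and E. Frazzoli. Distributed robust adaptive equilibrium computation for generalized convex games. *Automatica*, 63, 2016. arXiv:1507.01530.

[2] D. P. Bertsekas and J. N. Tsitsiklis. *Parallel and Distributed Computation: Numerical Methods*. Prentice Hall, 1989.

[3] P. Yi and L. Pavel. Asynchronous distributed algorithms for seeking generalized Nash equilibria under full and partial-decision information. *IEEE Trans. Cybernetics*, 50, 2020.

[4] R. Ao, S. Cen and Y. Chi. Asynchronous gradient play in zero-sum multi-agent games. arXiv:2211.08980.

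[5] E. Esposito, A. Jacobsen, H. Qiu, A. Ryabchenko and M. Zhang. Optimal learning in games with arbitrary delays: best-of-both-worlds for self-play and adversarial opponents. arXiv:2611.07773.

[6] Y. Censor and Y. Shehu. Minimax round complexity of delayed first-order methods for monotone variational inequalities. arXiv:2612.09460.

[7] R. Luo, A. Rodomanov and S. U. Stich. Efficient gradient methods for distributed saddle problems. arXiv:2605.18604.

[8] L. D. Popov. A modification of the Arrow–Hurwicz method for search of saddle points. *Math. Notes*, 28, 1980.

[9] Y. Malitsky and M. K. Tam. A forward-backward splitting method for monotone inclusions without cocoercivity. *SIAM J. Optim.*, 30, 2020.

[10] G. Kotsalis, G. Lan and T. Li. Simple and optimal methods for stochastic variational inequalities, I: operator extrapolation. *SIAM J. Optim.*, 32, 2022.

[11] G. Flaspohler et al. Online learning with optimism and delay. *ICML*, 2021.

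[12] C. E. Leiserson and J. B. Saxe. Retiming synchronous circuitry. *Algorithmica*, 6, 1991.

[13] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 10, 1994.

[14] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li and A. Sidford. Complexity of highly parallel non-smooth convex optimization. arXiv:1906.10655.

[15] F. Facchinei and J.-S. Pang. *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, 2003.

[16] R. K. Ahuja, T. L. Magnanti and J. B. Orlin. *Network Flows*. Prentice Hall, 1993.

[17] M. Sion. On general minimax theorems. *Pacific J. Math.*, 8, 1958.

[18] M. D. Donsker and S. R. S. Varadhan. On a variational formula for the principal eigenvalue for operators with maximum principle. *Proc. Natl. Acad. Sci. USA*, 72, 1975.

[19] C. D. Dang and G. Lan. On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators. *Comput. Optim. Appl.*, 60, 2015.
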